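# Dimension-free inequalities for additive information measures – Gibbs, Stam and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all linear inequalities, valid in every dimension, between the kinetic energy and the additive isotropic information measures that contain at most second derivatives. The measures are assumed continuous and of polynomial growth, and the densities positive, smooth and well behaved at infinity. Apart from pointwise inequalities and one integration by parts, there are three generators: the inequality of Gibbs, the inequality of Stam, and $\int(\Delta f)^2/f\ge0$. This gives the maximum entropy of the ideal gas in the thermodynamic limit for every such measure with a nonnegative Shannon coefficient. With third derivatives, validity is undecidable and best constants can be uncomputable.

## I. Introduction

In 1959 Stam showed that at a given Fisher information $I=\int|Df|^2/f$ the Gaussian has the least entropy $h=-\int f\ln f$ [1]. The linear form of his result is the logarithmic Sobolev inequality [2]. It is a companion of the inequality of Gibbs, on which the maximum entropy principle of Jaynes rests [3]. For a density on $\mathbb R^n$ with energy $E=\int f|x|^2$, and for any $\tau>0$, the two read
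$$
h+\frac\tau2 I\ge\frac n2\ln(2\pi e^2\tau),\qquad \frac{E}{2\tau}-h\ge-\frac n2\ln(2\pi\tau).\tag{I.1}
$$
Every term here, including $n$, is additive for independent systems, and the coefficients do not depend on the dimension.

Ván proved that $h$ and $I$ span the additive isotropic measures that depend on $f$ and $Df$, and he found further ones that contain $D^2f$ [4]. He names positivity among the expected properties of a measure, but does not examine it. We ask: *which of these measures have a nonnegative average for all densities in all dimensions?* A difference of additive measures is additive, so this is a request for all inequalities of the type (I.1).

Particular inequalities with second derivatives are well known. They appear in the proof of the concavity of entropy power [5] and in the theory of higher order Fisher informations [6, 7]. Systematic integration by parts gives sufficient conditions for such inequalities [8, 9], and validity can depend on the dimension [10]. We know of no earlier necessary and sufficient condition for Ván's class.

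In the next section we give such a condition for continuous second order measures of polynomial growth (Theorem 1). The main work is to construct high dimensional densities that refute every other candidate inequality. They come from the central limit theorem and from Shannon's coding theorem. In the third section the same densities give the thermodynamic entropy of the ideal gas (Theorem 2). In the fourth section we show that no algorithm can do the same for polynomial measures of third order (Theorem 3).

## II. Inequalities for weakly nonlocal measures: second order

Let $\mathcal D_n$ be the set of smooth positive probability densities on $\mathbb R^n$ that have finite moments of all orders, and for which $\ln f$ and each of its derivatives grow at most polynomially. This class is preserved by products, translations and finite mixtures. Put
$$
v=D\ln f,\qquad W=-D^2\ln f .
$$
Following [4], a second order measure is a sequence of continuous functions $s_n(\ln f,v,W)$ with two properties.

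1. *Isotropy.* $s_n(u,Ov,OWO^T)=s_n(u,v,W)$ for every orthogonal $O$.
2. *Additivity.* $s_{n_1+n_2}(u_1+u_2,v_1\oplus v_2,W_1\oplus W_2)=s_{n_1}(u_1,v_1,W_1)+s_{n_2}(u_2,v_2,W_2)$.

A routine extension of the argument of [4] gives their form. Diagonalizing $W$, we get $s_n=\sum_i s_1(u_i,v_i,w_i)$ for any splitting $u=\sum u_i$. Hence $s_1(u+t,v,w)-s_1(u,v,w)$ depends only on $t$ and is linear in $t$. So $s_1=-\kappa u+\phi(w)+\theta(v,w)$ with $\theta(0,w)=0$. Rotations of a plane in which $W$ is scalar give $\theta(v_1,w)+\theta(v_2,w)=\theta((v_1^2+v_2^2)^{1/2},w)$, and so $\theta=\psi(w)v^2$. The average of the measure is therefore $\kappa h+J$, where
$$
J(f)=\int f\,\big[\operatorname{Tr}\phi(W)+v\cdot\psi(W)v\big].\tag{II.1}
$$
We assume throughout that the continuous functions $\phi,\psi$ grow at most polynomially.

The *profile* of $f\in\mathcal D_n$ is the quadruple $(\eta,\sigma,\mu,\nu)$. Here $\eta=h/n$ and $\sigma=E/n$, while the probability measure $\mu$ and the positive measure $\nu$ on the real line are defined by
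$$
\mu(\phi)=\frac1n\int f\operatorname{Tr}\phi(W),\qquad \nu(\psi)=\frac1n\int f\,v\cdot\psi(W)v .
$$
We write $\mu(w^j)$ and $\nu(w^j)$ for their moments.

Since $\Delta f/f=|v|^2-\operatorname{Tr}W$, we have $\nu(1)=\mu(w)=I/n$. Integrating by parts twice, and using $\partial_i\operatorname{Tr}W=\sum_j\partial_jW_{ij}$, we also have
$$
\int\frac{(\Delta f)^2}{f}=\int f\,(2v\cdot Wv+v\cdot D\operatorname{Tr}W)=\int f\,(v\cdot Wv+\operatorname{Tr}W^2).\tag{II.2}
$$
Together with (I.1), optimized in $\tau$, this shows that every profile satisfies
$$
\nu(1)=\mu(w)=m>0,\qquad \nu(w)+\mu(w^2)\ge0,\qquad \tfrac12\ln\frac{2\pi e}{m}\le\eta\le\tfrac12\ln(2\pi e\sigma).\tag{II.3}
$$

Call a quadruple *attainable* if it is a limit of profiles, in the sense that $\eta$, $\sigma$ and all moments of $\mu$ and $\nu$ converge. The dimension may vary along the sequence. Limits of attainable quadruples are attainable. Translating the densities raises $\sigma$ to any larger value and changes nothing else.

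**Proposition.** *Every quadruple that satisfies (II.3), with $\mu$ a probability measure and $\nu$ a positive measure, both of finite support, is attainable.*

We adjust first $\mu$, then $\nu$, and finally $\eta$.

### Step 1. Fast oscillations prescribe $\mu$

This is the usual construction of a Young measure. By smoothing a step function, we can approximate $\mu$ in moments by the distribution of $m+q''$ over a period, with $q$ smooth and periodic. Take
$$
g(x)\propto\exp\big(-mx^2/2-\epsilon^2q(x/\epsilon)\big).
$$
Then $-(\ln g)''=m+q''(x/\epsilon)$, and the ratio of $g$ to the Gaussian tends uniformly to 1 as $\epsilon\to0$. So the first three entries $(\eta_g,\sigma_g,\mu_g)$ of the profile of $g$ come arbitrarily close to $(\frac12\ln(2\pi e/m),1/m,\mu)$.

### Step 2. Collective variables prescribe $\nu$

The idea is to perturb $W$ by a matrix of bounded rank. This does not affect $\mu$ in the limit, but it can turn $v$ into an approximate eigenvector.

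Fix one of the densities $g$. In this step $u=(\ln g)'$ and $w=-u'$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(g)$. The function $w$ is bounded. Put $m_g=\langle u,u\rangle$. Let $p$ be smooth and periodic, and let $\rho$ be the distribution of $r+p''$ over a period, where
$$
m_gr+\langle w,w\rangle>0.\tag{II.4}
$$
We show that $(\eta_g,\sigma_g,\mu_g,m_g\rho)$ is attainable.

Subtract their means from the functions $\ln g$, $u^2$ and $g''/g$, and let $z_1,\dots,z_k$ be an orthonormal basis of the span of the results. The derivatives $z_a'$ are linearly independent, and their span $V$ contains $u$ and $wu$. For a symmetric $k\times k$ matrix $C$ define an operator on $L^2(g)$ by
$$
\widehat C\xi=\sum_{a,b}C_{ab}\,z_a'\,\langle z_b',\xi\rangle .
$$
Every positive definite operator on $V$ is the restriction of some $\widehat C$ with $C$ positive definite.

We have $\langle u,z_a'\rangle=-\langle g''/g,z_a\rangle$, and $g''/g$ already has mean zero. So by (II.2), with $\mathbb 1$ the unit matrix,
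$$
\langle u,\widehat{\mathbb 1}u\rangle=\|g''/g\|^2=\langle u,wu\rangle+\langle w,w\rangle .
$$
By (II.4), the function $y=ru-wu+\widehat{\mathbb 1}u\in V$ satisfies $\langle y,u\rangle>0$. The sum of $y\langle y,\cdot\rangle/\langle y,u\rangle$ and the orthogonal projection onto $V\cap u^\perp$ is positive definite on $V$ and maps $u$ to $y$. Hence there is a positive definite $C$ with
$$
(w+\widehat C-\widehat{\mathbb 1})\,u=ru.\tag{II.5}
$$

For $\chi\in C_c^\infty(\mathbb R^k)$ consider the densities
$$
f_n(x)\propto e^{-\chi(Z)}\prod_{i=1}^ng(x_i),\qquad Z_a=n^{-1/2}\sum_iz_a(x_i).
$$
They belong to $\mathcal D_n$. Their ratio to the product density lies between two positive constants independent of $n$, so $L^q$ estimates may be made under the product density. In particular, the law of large numbers gives $\eta\to\eta_g$ and $\sigma\to\sigma_g$.

With subscripts on $\chi$ denoting partial derivatives,
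$$
v_i=u(x_i)-n^{-1/2}\sum_a\chi_az_a'(x_i),
$$
$$
W_{ij}=w(x_i)\delta_{ij}+\frac1n\sum_{a,b}\chi_{ab}\,z_a'(x_i)z_b'(x_j)+n^{-1/2}\sum_a\chi_az_a''(x_i)\delta_{ij}.
$$
The last term of $W$ tends to zero in operator norm in every $L^q$, $q<\infty$, because $\|\max_i|z_a''(x_i)|\|_q=O(n^{1/q})$. The middle term has rank at most $k$, and its norm is bounded in every $L^q$. Therefore the moments of $\mu$ tend to those of $\mu_g$.

The correction to $v$ has Euclidean length bounded in every $L^q$. So, up to an error that vanishes in $L^1$, $v\cdot W^jv/n$ is a fixed polynomial in the $\chi_{ab}(Z)$ and in the empirical means of $u^2w^l$, $uz_a'w^l$ and $z_a'z_b'w^l$. These means converge, and $Z$ tends in law to a standard Gaussian. Thus
$$
\nu(w^j)\longrightarrow\frac{\int\big\langle u,(w+\widehat{D^2\chi(Z)})^ju\big\rangle\,e^{-\chi(Z)-|Z|^2/2}\,dZ}{\int e^{-\chi(Z)-|Z|^2/2}\,dZ}.\tag{II.6}
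$$

Choose $\omega\in\mathbb R^k$ with $\sum\omega_az_a'=u/\sqrt{m_g}$, and put
$$
\chi_\infty(Z)=\tfrac12Z\cdot(C-\mathbb 1)Z+\delta^2p(\omega\cdot Z/\delta).
$$
Apply (II.6) to $\chi=\zeta(Z/R)\chi_\infty$, where $0\le\zeta\le1$ is a smooth cutoff equal to 1 near the origin. The Hessians are bounded uniformly in $R\ge1$, and $e^{-\chi}\le1+e^{-\chi_\infty}$. Since $C$ is positive definite, dominated convergence lets us replace $\chi$ by $\chi_\infty$ as $R\to\infty$.

By (II.5) and $\widehat{\omega\omega^T}u=u$, the scalar product in (II.6) then equals $m_g\,(r+p''(\omega\cdot Z/\delta))^j$. As $\delta\to0$ its average tends to $m_g\rho(w^j)$, as claimed.

Return to the given $\mu,\nu$. Shifting $\nu$ slightly to the right, we may assume $\nu(w)+\mu(w^2)>0$. Then (II.4) holds with $r=\nu(w)/m$ once $\mu_g$ is close to $\mu$. Letting $\rho\to\nu/m$, we find that
$$
\big(\tfrac12\ln(2\pi e/m),\ 1/m,\ \mu,\ \nu\big)\ \text{ is attainable.}\tag{II.7}
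$$

### Step 3. Codes raise the entropy

Let $f\in\mathcal D_d$ have profile $(\eta_0,\sigma_0,\mu_0,\nu_0)$, and let $\lambda>0$. We show that
$$
\big(\tfrac12\ln(e^{2\eta_0}+2\pi e\lambda),\ \sigma_0+\lambda,\ \mu_0,\ \nu_0\big)\ \text{ is attainable.}\tag{II.8}
$$
Centring $f$ only lowers $\sigma_0$, so assume that $f$ has mean zero. Fix $\eta'$ strictly between $\eta_0$ and the first entry of (II.8).

Regard $f$ as the noise of an additive channel. By the entropy power inequality [1], a centred Gaussian input of covariance $\lambda\mathbb 1$ has mutual information greater than $d(\eta'-\eta_0)$. The coding theorem with a power constraint [11, Sec. 7.3] therefore gives the following. For large $N$ and $n=Nd$ there are $M=\lceil e^{n(\eta'-\eta_0)}\rceil$ codewords $c_j\in\mathbb R^n$, with $|c_j|^2\le n\lambda$, that can be decoded with error probability at most $e^{-\gamma n}$. Here $\gamma>0$ does not depend on $N$.

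Put $f_j=f^{\otimes N}(\cdot-c_j)$ and $\bar f=M^{-1}\sum f_j\in\mathcal D_n$. Let $j$ be a uniformly distributed message and $Y$ the output. Then $E(\bar f)\le n(\sigma_0+\lambda)$. The difference $h(\bar f)-n\eta_0$ is the mutual information of $j$ and $Y$, so Fano's inequality gives $h(\bar f)/n\to\eta'$.

To compare derivatives, draw $j'$ from the posterior distribution given $Y$, conditionally independently of $j$. The pairs $(j,Y)$ and $(j',Y)$ have the same law, so $\Pr(j'\ne j)\le2e^{-\gamma n}$. Put $A_j=(Df_j,D^2f_j)/f_j$ and $\bar A=(D\bar f,D^2\bar f)/\bar f$, both evaluated at $Y$. Then $\bar A$ is the conditional mean of $A_{j'}$ given $(j,Y)$, and
$$
\|\bar A-A_j\|_q\le\|A_{j'}-A_j\|_q\le2\|A_j\|_{2q}\,(2e^{-\gamma n})^{1/(2q)}.
$$
Each norm $\|A_j\|_{2q}$ grows at most polynomially in $n$.

The quantities $\operatorname{Tr}W^l$ and $v\cdot W^lv$ are polynomials in $A$. Their increments between $A$ and $A'$ are at most $C_l\sqrt n\,|A-A'|(1+|A|+|A'|)^{2l+1}$. By Hölder's inequality, their averages for $\bar f$ and for $f^{\otimes N}$ differ by exponentially small amounts. Letting $N\to\infty$, and then increasing $\eta'$, proves (II.8).

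Apply (II.8) to densities approximating (II.7), with $\lambda=e^{2\eta}/(2\pi e)-1/m$. If this number is zero, omit the step. We obtain $(\eta,e^{2\eta}/(2\pi e),\mu,\nu)$, and a translation raises the second entry to $\sigma$. This proves the Proposition. ∎

### The inequalities

Suppose that $\kappa h+\beta E+J\ge0$ on every $\mathcal D_n$. If the moments of positive measures converge to those of a finitely supported measure, then the integrals of all continuous functions of polynomial growth converge too. So the Proposition gives
$$
\Lambda:=\kappa\eta+\beta\sigma+\mu(\phi)+\nu(\psi)\ge0
$$
under the constraints (II.3).

This is a convex problem in $\eta\in\mathbb R$, $\sigma>0$, $m>0$, a probability measure $\mu$ and a measure $\nu\ge0$, both finitely supported. It has a feasible point at which the three inequality constraints are strict, and the residuals of the two equality constraints fill a neighbourhood of zero. The multiplier theorem of convex programming [12, Ch. 8] gives $a,c\in\mathbb R$ and $b,c_1,c_2\ge0$ such that, without any constraint,
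$$
\begin{aligned}
\Lambda\ge{}&a\,[\nu(1)-\mu(w)]+b\,[\nu(w)+\mu(w^2)]+c\,[\mu(w)-m]\\
&+c_1\big[\eta-\tfrac12\ln(2\pi e/m)\big]+c_2\big[\tfrac12\ln(2\pi e\sigma)-\eta\big].
\end{aligned}
$$
Varying $\eta$ gives $\kappa=c_1-c_2$. Taking for $\nu$ a large point mass gives $\psi(w)\ge a+bw$. Taking $\nu=0$ and for $\mu$ a point mass gives
$$
\phi(w)\ge(c-a)w+bw^2+\sup_{m>0}\Big[\frac{c_1}2\ln\frac m{2\pi e}-cm\Big]+\sup_{\sigma>0}\Big[\frac{c_2}2\ln(2\pi e\sigma)-\beta\sigma\Big].
$$

Both suprema must be finite. If $c_1>0$, then $c=c_1\tau_1/2$ with $\tau_1>0$, and the first supremum is $-\frac{c_1}2\ln(2\pi e^2\tau_1)$. If $c_1=0$, then $c\ge0$, the supremum vanishes, and we replace $a$ by $a-c$. Similarly, either $c_2>0$ and $\beta=c_2/(2\tau_2)$ with $\tau_2>0$, or $c_2=0$ and $\beta\ge0$. The second supremum is $\frac{c_2}2\ln(2\pi\tau_2)$ in both cases. This proves necessity in the following theorem. Sufficiency follows by adding up (I.1), (II.2) and $\int\Delta f=0$.

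**Theorem 1.** *Let $\kappa,\beta\in\mathbb R$, and let $\phi,\psi$ be continuous and of polynomial growth. Then $\kappa h+\beta E+J\ge0$ on $\mathcal D_n$ for all $n$ if and only if there are $a\in\mathbb R$, $b,c_1,c_2\ge0$ and $\tau_1,\tau_2>0$ such that $\kappa=c_1-c_2$, $\beta\ge c_2/(2\tau_2)$, and for all real $w$*
$$
\begin{aligned}
\psi(w)&\ge a+bw,\\
\phi(w)&\ge-aw+bw^2+\frac{c_1}2\big[\tau_1w-\ln(2\pi e^2\tau_1)\big]+\frac{c_2}2\ln(2\pi\tau_2).
\end{aligned}
$$

In particular, $J\ge0$ in all dimensions exactly when
$$
\psi(w)\ge a+bw,\qquad\phi(w)\ge-aw+bw^2\qquad(w\in\mathbb R)\tag{II.9}
$$
for some $a\in\mathbb R$ and $b\ge0$. For polynomials with rational coefficients, this is decidable by Tarski's elimination of quantifiers [13]. For the same reason, a finite best constant in an inequality $J_1\ge cJ_2$ between two such measures is an algebraic number.

The six derivative terms of Ván's example correspond, apart from the printed coefficients of $(Df)^4$ and $(Df)^6$, to $\phi=\phi_1w+\phi_2w^2+\phi_3w^3$ and $\psi=\psi_0+\psi_1w+\psi_2w^2$. Here (II.9) forces $a=-\phi_1$ and $b\le\phi_2$, and it becomes
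$$
\phi_3=0,\qquad\phi_2,\ \psi_2,\ \psi_0+\phi_1\ge0,\qquad\operatorname{dist}(\psi_1,[0,\phi_2])^2\le4\psi_2(\psi_0+\phi_1).
$$

## III. The ideal gas in the thermodynamic limit

In [4] the maximum entropy principle is applied to one momentum variable, with the entropy $\kappa h-\kappa_1I$. Let us take $n$ momentum variables and any second order entropy $\kappa h-J$ with $\kappa\ge0$. No concavity is assumed. The maximum entropy per degree of freedom is
$$
\Sigma_n(\sigma)=\frac1n\sup\{\kappa h(f)-J(f):f\in\mathcal D_n,\ E(f)=n\sigma\}.
$$
Products of densities show that $n\Sigma_n$ is superadditive. So $\Sigma_n$ converges to its supremum, which may be $+\infty$.

For $t>0$ let $\Gamma(t)$ be the supremum of $c_0+ct$ over all $a,c_0\in\mathbb R$ and $b,c\ge0$ with
$$
\psi(w)\ge a+bw,\qquad\phi(w)\ge c_0+(c-a)w+bw^2\qquad(w\in\mathbb R).\tag{III.1}
$$
If there are no such numbers, put $\Gamma=-\infty$. By (II.3), condition (III.1) implies $J/n\ge c_0+cm\ge c_0+c/\sigma$. Hence $\Sigma_n\le\frac\kappa2\ln(2\pi e\sigma)-\Gamma(1/\sigma)$.

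For the converse, consider the infimum of $\mu(\phi)+\nu(\psi)$ over finitely supported $\mu,\nu$ with
$$
\nu(1)=\mu(w)>1/\sigma,\qquad\nu(w)+\mu(w^2)\ge0 .
$$
If it is finite, the multiplier theorem, used as before, gives constants satisfying (III.1) for which $c_0+c/\sigma$ equals this infimum. So in every case the infimum is at most $\Gamma(1/\sigma)$.

For each such pair, and for $\sigma'<\sigma$ close to $\sigma$, the quadruple $(\frac12\ln(2\pi e\sigma'),\sigma',\mu,\nu)$ is attainable. We translate the approximating densities so that their energy is exactly $n\sigma$, and let $\sigma'\to\sigma$. This gives the reverse bound.

**Theorem 2.** *For $\kappa\ge0$, $\sigma>0$ and continuous $\phi,\psi$ of polynomial growth,*
$$
\lim_{n\to\infty}\Sigma_n(\sigma)=\frac\kappa2\ln(2\pi e\sigma)-\Gamma(1/\sigma).
$$

Thus the thermodynamic entropy is the lower envelope of those given by the first order measures $\kappa h-cI-nc_0$ that (III.1) allows. For $\psi=0$, the function $\Gamma$ is the largest convex nondecreasing minorant of $\phi$.

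For $J=\int(\Delta f)^2/f$ we have $\phi=w^2$ and $\psi=w$, and (III.1) gives $\Gamma=0$. This term therefore disappears in the limit. On the other hand, in one dimension $\int fv^2W=\frac13\int fv^4\ge0$. So every product of one dimensional densities has $J\ge\int f\operatorname{Tr}W^2\ge n/\sigma^2$. Although the entropy and the energy are both additive, independent momenta miss the supremum by an extensive amount.

## IV. Inequalities for weakly nonlocal measures: third order

Now let the measure depend also on $T=-D^3\ln f$, with isotropy and additivity defined as before. Call it *polynomial* if it is a rational linear combination of complete contractions of copies of $v,W,T$, with the same formula in all dimensions.

Undecidability is known for polynomials in traces and in power sums of all sizes [14, 15]. Such expressions contain products of traces, which are not additive. It is also known for positivity in tensor products of free algebras, and under all tracial states [16]. We too use Hilbert's tenth problem, as in [14, 15], and commuting tensor factors, as in [16]. The integers will be supplied by the ladder relation of the harmonic oscillator.

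### Approximate ladders

Write $\|\cdot\|$ for the Hilbert–Schmidt norm. For $\lambda\ge0$ let $d(\lambda)$ be the distance to $\mathbb N=\{0,1,2,\dots\}$, and put $\tilde d(\lambda)=d(\lambda)/(1+\lambda)$. For any real square matrix $a$ put $N=a^Ta$ and $R=Na-aN+a$. We claim that
$$
\|\tilde d(N)\|^2\le32\|R\|^2.\tag{IV.1}
$$

First, for $\lambda,\lambda'\ge0$ and $\theta=|\lambda'-\lambda+1|$,
$$
\frac{d(\lambda)^2}{\lambda+1/2}\le\frac{d(\lambda')^2}{\lambda'+1}+16\lambda\theta^2.\tag{IV.2}
$$
If $\theta>1/4$, this follows from $d(\lambda)^2\le\lambda/2$. If $\theta\le1/4$, then $\lambda\ge3/4$ and $\lambda+\frac12\ge(\lambda'+1)+\frac14$. Since $d(\lambda)\le d(\lambda')+\theta$, the Cauchy–Schwarz inequality bounds the left side by $d(\lambda')^2/(\lambda'+1)+4\theta^2$, which suffices.

Write $a=ON^{1/2}$ with $O$ orthogonal. In an eigenbasis of $N$,
$$
\|R\|^2=\sum_{i,j}O_{ij}^2\,\lambda_j(\lambda_i-\lambda_j+1)^2 .
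$$
Take $\lambda=\lambda_j$ and $\lambda'=\lambda_i$ in (IV.2), and sum with the doubly stochastic weights $O_{ij}^2$. Since $\frac1{\lambda+1/2}-\frac1{\lambda+1}\ge\frac1{2(1+\lambda)^2}$, we obtain (IV.1).

### The measures

Fix $k\ge2$ and put $K=3k+2$. Let $\pi_1,\dots,\pi_K$ be the Lagrange interpolation polynomials for the nodes $1,\dots,K$, and put $\Pi_c=\pi_c(W)$. Let $T_j$ be the matrix $(T_{jll'})_{l,l'}$, and put $S_i=\sum_j(\Pi_K)_{ij}T_j$. For $c\le3k$ and $r\le k$ define
$$
(X_c)_{ij}=\operatorname{Tr}(\Pi_cS_i\Pi_cS_j),\qquad\Theta_{i_1\dots i_k}=\operatorname{Tr}(\Pi_{K-1}S_{i_1}\cdots\Pi_{K-1}S_{i_k}),
$$
$$
a_r=\tfrac12\big(X_{3r-2}-X_{3r-1}+[X_{3r-2},X_{3r}]\big).
$$
Form $N_r$ and $R_r$ from $a_r$ as above, and let $N_r$ act on the $r$-th index of $\Theta$. These $k$ actions commute, so $P(\mathbf N)\Theta$ is defined for every polynomial $P$ in $k$ variables.

Given a second polynomial $Q$, let $Y_r$ be the matrix obtained by contracting $\Theta$ with $Q(\mathbf N)\Theta$ over all indices except the $r$-th. Put
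$$
G_P=\langle\Theta,P(\mathbf N)\Theta\rangle,\qquad H_Q=\sum_{r=1}^k\big(\|Y_r\|^2+8\|R_r\|^2\big).
$$
Both are isotropic. For a product density, $W$ and $T$ are direct sums. Then so are $X_c$, $\Theta$, $R_r$ and, because $k\ge2$, also $Y_r$. Hence $G_P$ and $H_Q$ are additive.

*Suppose that $P\ge0$ on $\mathbb N^k$.* Compare $x\in[0,\infty)^k$ with the nearest lattice point. The mean value theorem gives
$$
P(x)\ge-Q(x)\sum_r\tilde d(x_r),\qquad Q=C(1+x_1+\dots+x_k)^{\deg P},
$$
for a large integer $C$. By the joint spectral theorem and (IV.1),
$$
G_P\ge-\sum_r\operatorname{Tr}\big(\tilde d(N_r)Y_r\big)\ge-\sum_r\big(\|Y_r\|^2+\tfrac14\|\tilde d(N_r)\|^2\big)\ge-H_Q .
$$
So for this $Q$ we have $G_P+H_Q\ge0$ pointwise.

*Suppose instead that $P(x)<0$ for some $x\in\mathbb N^k$*, and let $Q$ be arbitrary. Take $L>\max x_r$. On $\mathbb R^L$, with basis $e_0,\dots,e_{L-1}$, the truncated annihilation operator $e_j\mapsto\sqrt j\,e_{j-1}$ has $R=0$. Let $b_r$ be an orthogonal conjugate of it with $b_r^Tb_re_0=x_re_0$. For large $\gamma$ the matrices
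$$
B_{3r-2}=b_r+b_r^T+\gamma\mathbb 1,\qquad B_{3r-1}=\gamma\mathbb 1,\qquad B_{3r}=b_r^Tb_r
$$
are positive semidefinite, and $[B_{3r-2},B_{3r}]=b_r-b_r^T$.

Write each $B_c$ as a finite sum of terms $\ell_\alpha\ell_\alpha^T$, and give these indices $\alpha$ the colour $c$. Add a single index of colour $K-1$, with the vector $te_0$. For every $\alpha$ enlarge the space by a new orthogonal unit vector $y_\alpha$, and put $\xi_\alpha=\ell_\alpha+y_\alpha$. Let $W_0$ be $K$ times the identity on $\mathbb R^L$, and let it multiply each $y_\alpha$ by its colour.

Take $W=W_0$ and $T=\sum\pm\xi_\alpha^{\otimes3}$, with any signs. The $\Pi_c$ are now the spectral projections of $W_0$, and for $c<K$
$$
\Pi_cS_i\Pi_c=\sum_{\alpha\text{ of colour }c}\pm(\ell_\alpha)_i\,y_\alpha y_\alpha^T .
$$
Hence $X_c=B_c\oplus0$, $a_r=b_r\oplus0$ and $\Theta=\pm(te_0)^{\otimes k}$. Whatever the signs,
$$
G_P+H_Q=P(x)\,t^{2k}+k\,Q(x)^2\,t^{4k}.\tag{IV.3}
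$$
Fix $t>0$ so small that this is negative.

Let $q$ be smooth and periodic, with $|q'''|\le1$ everywhere and $|q'''|=1$ outside a fraction $\delta$ of the period. Consider
$$
f(z)\propto\exp\Big(-\tfrac12z\cdot W_0z-\epsilon^3\sum_\alpha q(\xi_\alpha\cdot z/\epsilon)\Big).
$$
Here $W=W_0+O(\epsilon)$, and $T$ is bounded independently of $\epsilon$ and $\delta$. The tensor $T$ has the form above except on a set of probability $O(\delta)+o(1)$ as $\epsilon\to0$. Letting first $\epsilon$ and then $\delta$ tend to zero, the average of $G_P+H_Q$ tends to the negative number (IV.3).

### Best constants

Let $c_*\in[0,1]$ be the limit of a computable nonincreasing sequence of rationals. The pairs $(x_1,x_2)\in\mathbb N^2$ with $x_1/(x_2+1)>c_*$ form a recursively enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem [17], they are exactly the first two coordinates of the zeros in $\mathbb N^k$ of some integer polynomial $p$. Put
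$$
P_1=x_1+(x_2+1)p^2,\qquad P_2=x_2+1 .
$$
Then $P_1-c_*P_2\ge0$ on $\mathbb N^k$, while for every $c>c_*$ the polynomial $P_1-cP_2$ is negative at some zero of $p$. Choose $Q$ for $P_1-c_*P_2$ as above, and set $F=G_{P_1}+H_Q$ and $G=G_{P_2}\ge0$. The two cases just treated give the following result.

**Theorem 3.** *Let $c_*\in[0,1]$ be the limit of a computable nonincreasing sequence of rationals. There are polynomial, additive, isotropic third order measures $F$ and $G$ such that*
$$
\int fF\ge c\int fG\quad\text{for all }n\text{ and all }f\in\mathcal D_n
$$
*holds if and only if $c\le c_*$.*

One may take $c_*=1-\sum4^{-j}$, summed over those $j\ge1$ for which the $j$-th Turing machine halts. This number is not computable. So even for one fixed pair $F,G$, no algorithm decides for which rational $c$ the inequality holds.

## V. Conclusions

Second derivatives bring infinitely many additive measures, but only one new generator of dimension-free inequalities beyond the pointwise ones, namely $\int(\Delta f)^2/f\ge0$. Ván doubted the physical significance of these measures. Theorem 2 partly supports his doubt, because for the ideal gas they yield only envelopes of first order entropies. They can nevertheless force correlations between noninteracting degrees of freedom.

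For polynomial measures without a Shannon term, order two is exactly the limit of decidability. Finite best constants are algebraic at that order, and they can be uncomputable at the next.

The constructions of Section II use arbitrarily high dimensions and the quadratic form of the energy. The inequalities of a fixed dimension, and the thermodynamic limit for other Hamiltonians, are not determined here.
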